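# Coordinating Almost Surely in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic Bayesian agents who repeatedly play a beauty contest on a connected social network are known to reach consensus in mean square when the state has finite variance. We ask whether they reach it along the realized path of play. Because equilibrium actions are not martingales, the answer turns on a critical exponent $p\in(1,2)$, which we determine as a function of the number of agents and the weight $\lambda\in(0,1)$ on coordination. For two agents it solves $\lambda^p=p-1$. A prior with finite mean guarantees almost sure consensus, for all signal processes and all networks that are connected over time, if and only if the state $\theta$ satisfies $\int_0^\infty \mathbb P(|\theta|>s)^{1/p}ds<\infty$. Finite variance is therefore always enough, and no lower moment is enough for every $\lambda$. The same exponent governs bounded states. Given a long enough spell without communication, suitably correlated private signals about an event of probability $\rho$ drive all actions up to order $\rho^{1/p}$ at some date, with probability arbitrarily close to one, and this order is the largest possible. If everyone observes everyone at every date, a finite mean suffices for almost sure consensus.

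*Keywords:* Learning, beauty contests, social networks, maximal inequalities.

*JEL Classification:* C73, D83, D85.

## 1 Introduction

A Bayesian forecast obeys two restrictions, however the news arrives. It eventually settles down, and it seldom raises a false alarm: the probability assigned to an event with prior probability $\rho$ ever reaches $\delta$ with chance at most $\rho/\delta$. Both are properties of martingales, and both describe the single path that an observer gets to see.

Many decisions are only partly forecasts. A trader who values an asset, or an analyst who reports a default risk, also cares about what others are doing at the same moment. Her action mixes her expectation of the fundamental with her expectation of other people's actions. The second target moves as those people learn, so her action need not be a martingale. This paper asks what is left of the two restrictions.

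We work in the model of Molavi, Eksin, Ribeiro, and Jadbabaie (2013). A group of $n$ myopic Bayesian agents repeatedly play a beauty contest with weight $\lambda\in(0,1)$ on coordination. They receive private signals, which may be correlated, and observe each other over a changing network that need only be connected in the long run. Molavi et al. show that if the state $\theta$ has finite variance, actions converge to a consensus in mean square. This leaves open whether, on a given path, the consensus breaks down again and again at unpredictable dates.

Standard tools give a partial answer. The equilibrium action is a series in higher-order expectations with weights proportional to $\lambda^k$, and each order costs a factor $r/(r-1)$ in Doob's $L^r$ inequality. This yields almost sure convergence when $\theta$ has a finite moment of some order $r>1/(1-\lambda)$. Under finite variance, it covers only $\lambda<1/2$.

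Our first result is the exact condition. There is an exponent $p\in(1,2)$, defined by an explicit $n$-dimensional maximization, such that a prior with finite mean guarantees almost sure consensus in every environment if and only if

$$\int_0^\infty \mathbb P(|\theta|>s)^{1/p}\,ds<\infty .$$

Finite variance thus suffices for every $\lambda$. Since $p\to2$ as $\lambda\to1$, no lower moment does. When the condition fails and the network has arbitrarily long spells without links, there are signals under which every agent learns the state, and yet both the actions and the gaps between them are almost surely unbounded.

Our second result shows that the exponent matters without heavy tails. Let $\theta$ be the indicator of an event of probability $\rho$, and let $\delta$ be small. In the worst environment, the chance that all agents play at least $\delta$ at some date is of order $\min\{1,\rho/\delta^{p}\}$, against at most $\rho/\delta$ for a forecast. The worst case that we construct again uses a long spell without links. Communication does matter: on a network that is complete at every date, a finite mean is enough for almost sure consensus.

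**Related Literature** The paper touches three lines of research. The first concerns consensus among Bayesian agents. Borkar and Varaiya (1982), Gale and Kariv (2003), and Rosenberg, Solan, and Vieille (2009) study purely informational externalities, where behavior is driven by a martingale of beliefs. Molavi et al. (2013) add the payoffs of Morris and Shin (2002), and the published version of their paper (2016) extends consensus to symmetric supermodular games. Once limits are known to exist, we show that they agree by a form of the imitation argument from this literature. We know of no earlier result that gives pathwise convergence for all $\lambda$ under finite variance, and of no earlier example of divergence.

The second concerns higher-order expectations and information design. Allen, Morris, and Shin (2006) stress that average expectations violate the law of iterated expectations. Samet (1998) and Golub and Morris (2020) hold information fixed and let the order of expectations grow, whereas we let information grow. Our construction borrows the idea of keeping agents unsure of their place in a chain from Rubinstein (1989), Kajii and Morris (1997), and Halac, Lipnowski, and Rappoport (2021). Its incentive condition is an analogue of the sequential obedience condition of Morris, Oyama, and Takahashi (2024). Those papers select among the equilibria of a static game. Here the equilibrium is unique, and the chain unfolds in real time.

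The third concerns maximal inequalities. Our upper bounds rest on a deterministic inequality for paths, in the spirit of Acciaio et al. (2013), and our extremal example generalizes the one that Blackwell and Dubins (1963) give for martingales. Under finite variance the equilibrium solves a team problem (Radner (1962)), so action profiles are orthogonal projections onto increasing subspaces. Passenbrunner (2026) proves pointwise convergence for nested projections whose kernels obey, among other conditions, a weak $L^1$ maximal inequality. Corollary 1 below shows that no such inequality holds uniformly across environments here.

**Organization of the Paper** Section 2 describes the model and Section 3 its equilibrium. Section 4 introduces the critical exponent and establishes almost sure consensus. Section 5 shows that the exponent and the condition on the prior are sharp. Section 6 concludes. All proofs are in the Appendix.

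## 2 Baseline Model

### 2.1 Agents and Payoffs

There are $n\ge2$ agents, who share a prior $\mu$ over a state $\theta\in\mathbb R$. At each date $t=1,2,\dots$, agent $i$ chooses $a_{it}\in\mathbb R$. Her stage payoff is

$$u_i(a,\theta)=-(1-\lambda)(a_i-\theta)^2-\lambda(a_i-\bar a_{-i})^2,$$

where $\lambda\in(0,1)$ and $\bar a_{-i}$ is the average action of the others. We write $\beta=\lambda/(n-1)$.

**Assumption 1.** The state has a finite mean: $\mathbb E|\theta|<\infty$.

### 2.2 Social Network

After play at date $t$, each agent sees the actions of her neighbors in a directed network $g_t$, and knows whose actions they are.

**Assumption 2.** Each $g_t$ is drawn independently of the state, the signals received so far, and the earlier networks. Almost surely, the links that occur infinitely often form a strongly connected graph.

By the zero–one law, this graph is deterministic. We maintain both assumptions throughout. A date is *silent* if $g_t$ has no link between distinct agents.

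### 2.3 Signals and Histories

After play at each date, each agent also receives a private signal in a complete separable metric space. The joint distribution of the signals may depend on the state and on the whole history. Signals are *exogenous* if it depends only on the state and past signals. An *environment* is a signal process together with a network process.

Let $\mathcal H_{it}$ be the $\sigma$-algebra generated by everything agent $i$ observes before acting at date $t$, and let $\mathcal H_{i\infty}$ be generated by all her observations.

## 3 Equilibrium

Agents maximize their expected stage payoffs. Subtracting $u_i(0,a_{-i},\theta)$ from agent $i$'s payoff does not affect her incentives. It leaves $-a_i^2+2a_i((1-\lambda)\theta+\lambda\bar a_{-i})$, whose conditional expectation is finite whenever the state and the actions are integrable. The first-order condition therefore defines best responses even when the variance is infinite.

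**Definition 1.** A strategy profile is an *equilibrium* if all actions are integrable and, for all $i$ and $t$, almost surely,

$$a_{it}=\mathbb E\Big[(1-\lambda)\theta+\beta\sum_{j\ne i}a_{jt}\,\Big|\,\mathcal H_{it}\Big].\tag{1}$$

The next lemma is the $L^1$ form of the contraction argument of Molavi et al. (2013), with a comparison principle added.

**Lemma 1.** *Fix $\sigma$-algebras $\mathcal H_1,\dots,\mathcal H_n$ and an integrable $Z$. On integrable profiles $b$, define*

$$T_i(b)=\mathbb E\Big[(1-\lambda)Z+\beta\sum_{j\ne i}b_j\,\Big|\,\mathcal H_i\Big].$$

*Then $T$ has a unique fixed point $a[Z]$. The map $Z\mapsto a[Z]$ is linear, preserves order and constants, and satisfies $\sum_i\mathbb E|a_i[Z]|\le n\,\mathbb E|Z|$. If $b\le T(b)$, then $b\le a[Z]$.*

Play before date $t$ determines the information at date $t$. By induction, an equilibrium exists and is unique up to null sets. If $\theta$ has finite variance, it is the equilibrium of Molavi et al. Uniqueness also implies that on an event known to all agents, play is the equilibrium under the conditional probability.

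For $t\le\infty$, we write $a_{it}[Z]$ for the fixed point associated with $(\mathcal H_{1t},\dots,\mathcal H_{nt})$. The filtrations are held fixed when $Z$ varies, and $a_{it}=a_{it}[\theta]$.

## 4 Reaching Consensus Almost Surely

We first define the critical exponent. For $r\in(1,2]$, let

$$\kappa(r)=\frac{r}{(r-1)(n-1)}\ \max\Big\{\sum_{i<j}x_i\,x_j^{\,r-1}:\ x_1\ge\dots\ge x_n\ge0,\ \ \sum_i x_i^r=1\Big\}.\tag{2}$$

**Proposition 1.** *The function $\kappa$ is continuous and strictly decreasing, and the equation $\lambda\kappa(p)=1$ has a unique solution $p\in(1,2)$. This solution increases with $\lambda$ and satisfies*

$$\frac{2}{2-\lambda}\le p\le\frac1{1-\lambda}.$$

*For $n=2$, it is the solution of $\lambda^p=p-1$.*

From now on $p$ denotes this *critical exponent*, and $q=p-1$. Constants depend only on $n$ and $\lambda$. We use the Lorentz norm

$$\|Z\|_{p,1}=\int_0^\infty\mathbb P(|Z|>s)^{1/p}\,ds .$$

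By Markov's inequality, it is finite whenever $\mathbb E|Z|^r<\infty$ for some $r>p$.

The following bounds take the place of Doob's inequalities. They do not involve the network.

**Proposition 2.** *Fix any filtrations $(\mathcal H_{it})$ and any integrable $Z$, and let $A_i=\sup_t|a_{it}[Z]|$.*

*(a) For $r\ge2$,*
$$\Big(\frac1n\sum_i\mathbb EA_i^r\Big)^{1/r}\le\frac r{r-1}\,\|Z\|_r .$$

*(b) For $p<r<2$, the same bound holds with the right side multiplied by $(1-\lambda)/(1-\lambda\kappa(r))$.*

*(c) There is a constant $C$ such that, for all $h>0$,*
$$\mathbb P\big(\max_iA_i\ge h\big)\le\big(C\|Z\|_{p,1}/h\big)^p .$$

The constant in (a) is Doob's. It cannot be improved, because actions are martingales when all agents have the same information. Thus coordination does not worsen the bound for moments of order two or more. Its effect appears only below two, and part (c) is the estimate that remains at the critical exponent.

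**Theorem 1.** *Suppose that $\|\theta\|_{p,1}<\infty$, as is the case when $\theta$ has finite variance. Then in every environment, almost surely, for all $i$ and $j$,*

$$a_{it}\longrightarrow\mathbb E[\theta\,|\,\mathcal H_{i\infty}]=\mathbb E[\theta\,|\,\mathcal H_{j\infty}],$$

*and the realized payoffs of all agents converge to a common limit.*

**Example 1.** Let $n=2$ and $\lambda=2^{-2/3}\approx0.63$, so that $p=3/2$. Applying Doob's inequality order by order requires a moment of order above $1/(1-\lambda)\approx2.7$. Theorem 1 requires only a moment of order above $1.5$.

## 5 Infrequent Communication and Overreaction

By Proposition 2(c), actions rarely exceed a large multiple of $\|\theta\|_{p,1}$. We now show that a small multiple can be reached almost with certainty, and by all agents at once.

**Theorem 2.** *There is a constant $c\in(0,1)$ with the following property. Let $\theta$ be bounded and nonnegative, and let $\varepsilon>0$. There are a horizon $\bar t$ and exogenous signals with finitely many values such that, if the first $\bar t$ dates are silent,*

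$$\mathbb P\Big(\min_i a_{it}\ge c\,\|\theta\|_{p,1}\ \text{ for some }t\le\bar t\Big)\ge1-\varepsilon .$$

In the construction, the agents are secretly ranked. Each has a private window of dates, during which a lower bound on her action climbs step by step until she receives news that ends the climb. The whole window of each agent fits inside the last step of the agent ranked just before her. Apart from rare boundary cases, nobody knows her rank. An agent keeps climbing because others may be ahead of her, in which case they are now at their peaks. The date at which all the peaks coincide is random.

**Corollary 1.** *Let $\theta\in\{0,1\}$ with $\mathbb P(\theta=1)=\rho\in(0,1)$, and let $0<\delta\le c$. Then*

$$\min\Big\{1,\frac{c^p\rho}{\delta^p}\Big\}\le\ \sup\ \mathbb P\Big(\min_ia_{it}\ge\delta\text{ for some }t\Big)\le\min\Big\{1,\frac{C^p\rho}{\delta^p}\Big\},$$

*where the supremum is over environments.*

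Neither beliefs nor behavior at a fixed date show this effect. An agent's posterior ever reaches $\delta$ with probability at most $\rho/\delta$. By Lemma 1, the same bound holds for $\mathbb P(\min_ia_{it}\ge\delta)$ at each fixed $t$.

Repeating the construction gives the converse of Theorem 1.

**Theorem 3.** *Suppose that $\|\theta\|_{p,1}=\infty$. Fix any deterministic sequence of networks that satisfies Assumption 2 and has arbitrarily long runs of silent dates. There are exogenous signals, with finitely many values at each date, such that:*

*(a) for every $i$, $\mathbb E[\theta|\mathcal H_{it}]\to\theta$ almost surely and $a_{it}\to\theta$ in $L^1$;*

*(b) almost surely, $\limsup_t\min_i|a_{it}|=\infty$;*

*(c) almost surely, $\limsup_t\max_{i,j}|a_{it}-a_{jt}|=\infty$.*

Together, Theorems 1 and 3 show that a prior with finite mean guarantees almost sure consensus in every environment if and only if $\|\theta\|_{p,1}<\infty$.

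**Example 2.** A Pareto prior with tail index $\alpha>1$ guarantees almost sure consensus exactly when $\alpha>p$. Since $p\ge2/(2-\lambda)$, each moment of order below two is insufficient once $\lambda$ is close to one. At the boundary, let $\mathbb P(|\theta|>s)=s^{-p}(\log s)^{-b}$ for large $s$. Consensus is guaranteed exactly when $b>p$, whereas $\mathbb E|\theta|^p<\infty$ as soon as $b>1$. So a finite moment of the critical order is not enough.

Some restriction on communication is needed in Theorem 3.

**Proposition 3.** *If the network is complete at every date, then for every prior with finite mean and every signal process, all actions converge almost surely to a common limit.*

## 6 Conclusions

In the repeated beauty contest, the mean-square consensus of Molavi et al. holds path by path under their assumptions. The priors that guarantee pathwise consensus in every environment form a Lorentz class, whose exponent rises from one to two with the weight on coordination. The same exponent measures how far a group can be led to overreact to a rare event.

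Our lower bounds use silent spells and signals that are correlated given the state. We have not determined the weakest condition on the prior for a fixed incomplete network, or for conditionally independent signals. In both cases Theorem 1 gives a sufficient one.

## Appendix: Proofs

We write $\mathbb E[X;B]$ for $\mathbb E[X\mathbf 1_B]$.

### Proof of Lemma 1

The map $T$ preserves order and is a contraction with modulus $\lambda$ in the norm $\sum_i\mathbb E|b_i|$. It therefore has a unique fixed point, which is the limit of $T^k(b)$ for every $b$. Each $T^k(0)$ is linear and order-preserving in $Z$, and so is the limit. A constant $Z$ yields the constant fixed point. The fixed-point equation gives $\sum_i\mathbb E|a_i|\le(1-\lambda)n\mathbb E|Z|+\lambda\sum_i\mathbb E|a_i|$, which is the stated bound. Finally, $b\le T(b)$ implies $b\le T^k(b)$ for all $k$. □

### Proof of Proposition 1

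Put $y_i=x_i^r$ in (2). The feasible set becomes an ordered simplex that does not depend on $r$. The terms of the sum become $y_i^{1/r}y_j^{1-1/r}$ with $y_i\ge y_j$. They are jointly continuous in $(r,y)$ and nonincreasing in $r$. Since $r/(r-1)$ is strictly decreasing, $\kappa$ is continuous and strictly decreasing.

Taking all $x_i$ equal, and using $x_ix_j^{r-1}\le x_i^r$, we get

$$\frac r{2(r-1)}\le\kappa(r)\le\frac r{r-1}.$$

The lower bound and $2x_ix_j\le x_i^2+x_j^2$ give $\kappa(2)=1$, and $\kappa(r)\to\infty$ as $r\downarrow1$. Existence, uniqueness, monotonicity and the bounds on $p$ follow.

For $n=2$, we maximize $z^{r-1}/(1+z^r)$ over $z=x_2/x_1\in[0,1]$. The maximum is at $z^r=r-1$, which gives $\kappa(r)=(r-1)^{-1/r}$. □

### Proof of Proposition 2

We begin with a deterministic lemma. Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, increasing, and either concave or convex, with $\varphi(0)=0$. Put $\Psi(x)=\int_0^xz\,d\varphi(z)$. Define a symmetric function $Q$ by setting, for $x\ge y$,

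$$Q(x,y)=\begin{cases}x\varphi(y)-\Psi(x)-\Psi(y)&\text{in the concave case,}\\ -\int_y^x(z-y)\,d\varphi(z)&\text{in the convex case.}\end{cases}$$

**Lemma 2.** *If $0\le x\le x'$ and $0\le y\le y'$, then*

$$(y'-x')\big[(\varphi(x')-\varphi(x))-(\varphi(y')-\varphi(y))\big]\le Q(x',y')-Q(x,y).$$

*Proof.* By symmetry, assume $d=x'-y'\ge0$. Let $G(x,y)=Q(x,y)+d(\varphi(x)-\varphi(y))$. The claim is that $G(x,y)\le G(x',y')$. If $x<y$, exchanging $x$ and $y$ weakly raises $G$ and preserves the hypotheses. So assume $x\ge y$.

On this region, in the concave case,

$$\partial_xG=\varphi(y)-(x-d)\varphi'(x),\qquad\partial_yG=(x-y-d)\varphi'(y),$$

and $\varphi(y)\ge y\varphi'(x)$. In the convex case,

$$\partial_xG=(d-x+y)\varphi'(x),\qquad\partial_yG=\varphi(x)-\varphi(y)-d\varphi'(y)\ge(x-y-d)\varphi'(y).$$

In both cases, $\partial_xG\ge0$ when $x-y\le d$, and $\partial_yG\ge0$ when $x-y\ge d$.

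Starting from $(x,y)$, raise one coordinate until $x-y=d$. This does not take it past $x'$ or $y'$. Then raise both coordinates at the same rate up to $(x',y')$. Along this path $G$ is absolutely continuous, with nonnegative derivative almost everywhere. □

We turn to the proposition. By Lemma 1, $|a_{it}[Z]|\le a_{it}[|Z|]$, and $a_{it}[\min(|Z|,K)]$ increases to $a_{it}[|Z|]$ as $K\to\infty$. By monotone convergence, we may assume that $Z$ is bounded and nonnegative and that there are finitely many dates. Write $a_{it}$ for $a_{it}[Z]$, which is then bounded and nonnegative.

**Step one.** Let $A_{i0}=0$, $A_{it}=\max_{s\le t}a_{is}$, and $\Delta_{it}=\varphi(A_{it})-\varphi(A_{i,t-1})\ge0$. The variable $\Delta_{it}$ is $\mathcal H_{it}$-measurable, and $a_{it}=A_{it}$ whenever $\Delta_{it}>0$. Multiply agent $i$'s fixed-point equation by $\Delta_{it}$, take expectations, and use $a_{jt}\le A_{jt}$. This gives

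$$(1-\lambda)\mathbb E[\Delta_{it}A_{it}]\le(1-\lambda)\mathbb E[\Delta_{it}Z]+\beta\sum_{j\ne i}\mathbb E[\Delta_{it}(A_{jt}-A_{it})].$$

Now sum over $i$ and $t$. We have $\sum_t\Delta_{it}=\varphi(A_i)$ and $\sum_t\Delta_{it}A_{it}\ge\Psi(A_i)$. The pair $\{i,j\}$ contributes $\sum_t(A_{jt}-A_{it})(\Delta_{it}-\Delta_{jt})$ to the last term, and this is at most $Q(A_i,A_j)$ by Lemma 2. Hence

$$(1-\lambda)\sum_i\mathbb E\Psi(A_i)\le(1-\lambda)\sum_i\mathbb E[Z\varphi(A_i)]+\beta\sum_{i<j}\mathbb EQ(A_i,A_j).\tag{3}$$

For $r\ge2$, take the convex function $\varphi(z)=z^{r-1}$. Then $Q\le0$ and $\Psi(z)=\frac{r-1}rz^r$, so (a) follows from Hölder's inequality.

For concave $\varphi$, define a symmetric function $F$ by

$$F(x)=\sum_i\Psi(x_i)-\beta\sum_{i<j}x_i\varphi(x_j)\qquad\text{when }x_1\ge\dots\ge x_n\ge0.$$

Since $\beta(n-1)=\lambda$, inequality (3) becomes

$$\mathbb EF(A_1,\dots,A_n)\le(1-\lambda)\sum_i\mathbb E[Z\varphi(A_i)].\tag{4}$$

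For $\varphi(z)=z^{r-1}$ with $p<r<2$, definition (2) gives $F(x)\ge\frac{r-1}r(1-\lambda\kappa(r))\sum_ix_i^r$. Hölder's inequality then yields (b).

**Step two.** At $r=p$ this lower bound on $F$ vanishes. We use instead the concave function $\varphi(z)=\min(z,z^q)$, and claim that for some constant $c_0>0$,

$$F(x)\ge c_0\,\mathbf 1\{\max_ix_i\ge1\}.\tag{5}$$

Let $\zeta=p/(2q)>1$, and define $y(z)\ge0$ by $\Psi(z)=\frac qpy(z)^p$. Then $y(z)^p=\zeta z^2$ for $z\le1$, and $y(z)^p=z^p+\zeta-1$ for $z\ge1$. As $2q/p<1$, we have $y(w)^q>\varphi(w)$ for all $w>0$. Moreover,

$$z\varphi(w)\le y(z)\,y(w)^q\qquad\text{for }0\le w\le z.\tag{6}$$

For $z\ge1$ this holds because $y(z)\ge z$. For $0<w\le z<1$, the right side equals $\zeta zw(z/w)^{2/p-1}\ge zw$.

Let $x_1\ge\dots\ge x_n$ and $y_i=y(x_i)$. Since $\lambda\kappa(p)=1$, we have $\sum_i\Psi(x_i)=\frac qp\sum_iy_i^p\ge\beta\sum_{i<j}y_iy_j^q$. Therefore

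$$F(x)\ge\beta\sum_{i<j}\big(y_iy_j^q-x_i\varphi(x_j)\big),$$

and every term is nonnegative by (6). So $F\ge0$.

Now suppose $x_1\ge1$, and put $\eta=q/(pn)$. If $x_2<\eta$, the definition of $F$ gives

$$F(x)\ge\frac qpx_1-\frac n2\eta x_1\ge\frac q{2p}.$$

If $x_2\ge\eta$, keeping only the pair $(1,2)$ gives $F(x)\ge\beta x_2\big(y(x_2)^q-\varphi(x_2)\big)$. The function $w\mapsto w(y(w)^q-\varphi(w))$ is continuous and positive on $[\eta,\infty)$ and tends to $q(\zeta-1)/p>0$ at infinity. It is thus bounded away from zero, which proves (5).

**Step three.** Let $A=\max_iA_i$. Apply (4) and (5) to $Z/h$ and use $\varphi(z)\le z^q$, to get

$$c_0\,h^p\,\mathbb P(A\ge h)\le n\,\mathbb E[ZA^q].$$

Let $W=\sup_{h>0}h\,\mathbb P(A\ge h)^{1/p}$, which is finite. The decreasing rearrangement of $A$ is at most $Wu^{-1/p}$. Hence, for every event $B$,

$$\mathbb E[A^q;B]\le\int_0^{\mathbb P(B)}W^qu^{-q/p}du=pW^q\,\mathbb P(B)^{1/p}.$$

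Taking $B=\{Z>s\}$ and integrating over $s$ gives $\mathbb E[ZA^q]\le pW^q\|Z\|_{p,1}$. So $c_0W^p\le npW^q\|Z\|_{p,1}$, which is (c) with $C=np/c_0$. □

### Proof of Theorem 1

We use the following fact (Blackwell and Dubins (1962); Durrett (2010, Theorem 5.5.9)). If $X_t\to X$ almost surely, $\sup_t|X_t|$ is integrable, and $\mathcal F_t\uparrow\mathcal F$, then $\mathbb E[X_t|\mathcal F_t]\to\mathbb E[X|\mathcal F]$ almost surely.

**Step one.** Let $Z$ be bounded, and let $T_t$ be the map of Lemma 1 at date $t\le\infty$. By the fact above and induction on $k$, $T_t^k(0)\to T_\infty^k(0)$ almost surely. Each coordinate of $T_t^k(0)$ is within $\lambda^k\|Z\|_\infty$ of the fixed point, uniformly in $t$. Hence $a_{it}[Z]\to a_{i\infty}[Z]$ almost surely. By truncation and the bound in Lemma 1, it follows that

$$a_{it}[Z]\to a_{i\infty}[Z]\ \text{ in }L^1\text{ for every integrable }Z.\tag{7}$$

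Next write $\theta=\theta_K+Z_K$, where $\theta_K$ is $\theta$ clipped to $[-K,K]$. Almost surely,

$$\limsup_t|a_{it}[\theta]-a_{i\infty}[\theta]|\le\sup_t|a_{it}[Z_K]|+|a_{i\infty}[Z_K]|.$$

As $K\to\infty$, we have $\|Z_K\|_{p,1}=\int_K^\infty\mathbb P(|\theta|>s)^{1/p}ds\to0$ and $\mathbb E|Z_K|\to0$. By Proposition 2(c) and Lemma 1, the right side tends to zero in probability. Thus $a_{it}\to a_i:=a_{i\infty}[\theta]$ almost surely.

**Step two.** Let $Y=\big((1-\lambda)\theta+\beta\sum_ka_k\big)/(1+\beta)$. The fixed-point equations at $t=\infty$ say that $a_i=\mathbb E[Y|\mathcal H_{i\infty}]$ for every $i$.

Suppose that $i$ observes $j$ infinitely often. Then $a_j$ is measurable with respect to both $\mathcal H_{i\infty}$ and $\mathcal H_{j\infty}$, up to null sets. The function $g(z)=\sqrt{1+z^2}$ is strictly convex and has a bounded derivative, so

$$\mathbb E[g'(a_j)a_i]=\mathbb E[g'(a_j)Y]=\mathbb E[g'(a_j)a_j].$$

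Therefore

$$\mathbb Eg(a_i)-\mathbb Eg(a_j)=\mathbb E\big[g(a_i)-g(a_j)-g'(a_j)(a_i-a_j)\big]\ge0,$$

with equality only if $a_i=a_j$ almost surely. By Assumption 2, every such link lies on a cycle of such links, so equality holds on all of them and all the limits agree. The fixed-point equation then gives $a_i=\mathbb E[\theta|\mathcal H_{i\infty}]$. The claim about payoffs follows by continuity. □

### Proof of Theorem 2

The next lemma turns a static condition into a dynamic information structure. In it, $X_k$ is the peak intended for the agent of rank $k$.

**Lemma 3.** *Let $Z\ge0$ be integrable, and let $X_1,\dots,X_n$ be bounded and nonnegative. Suppose that for every $x>0$,*

$$\sum_{k=1}^n\mathbb E\Big[(1-\lambda)Z+\beta\sum_{k'<k}X_{k'}-x\ ;\ X_k\ge x\Big]\ge0.\tag{8}$$

*Then for every $\varepsilon>0$ there are finite filtrations on a finite set of dates, generated by functions of $X$ and of independent noise, such that with probability at least $1-\varepsilon$,*

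$$\min_ia_{it}[Z]\ge\min_kX_k-\varepsilon\quad\text{for some }t.$$

*Proof.* Fix $\eta>0$, let $J_k=\lfloor X_k/\eta\rfloor$, and choose an integer $K\ge1$ with $J_k\le K$ for all $k$. Let $L$ and $B$ be large integers.

*Information.* Identify the dates with the strings $t\in\{0,\dots,B-1\}^L$ in lexicographic order, and write $t_{<\ell}=(t_1,\dots,t_{\ell-1})$. The noise consists of three independent uniform draws:

- a ranking, that is, a permutation $i\mapsto k(i)$ of $\{1,\dots,n\}$;
- an offset $O\in\{0,\dots,L-n\}$;
- a date $D$.

Agent $i$ has *level* $\ell=O+k(i)$. From the outset she knows her *label*

$$(\ell,\ D_{<\ell},\ \sigma),\qquad\text{where }\sigma=D_\ell-J_{k(i)}.$$

Her *counter* at date $t$ is $0$ if $t_{<\ell}$ precedes $D_{<\ell}$, and is $K$ if $t_{<\ell}$ follows $D_{<\ell}$. If $t_{<\ell}=D_{<\ell}$, it is $t_\ell-\sigma$ clipped to $[0,K]$. At date $t$ she knows her label and the minimum of her counter and $J_{k(i)}$. The counter is determined by the label and the date and is nondecreasing in $t$, so this defines a filtration.

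Call a label *regular* if $n\le\ell\le L-n+1$, all digits of $D_{<\ell}$ lie in $[K,B-1-K]$, and $0\le\sigma\le B-1-K$. Given $(Z,X)$ and any value of $k(i)$, a given regular label occurs with probability exactly $B^{-\ell}/(L-n+1)$. Hence, conditional on a regular label, $(Z,X)$ has its prior law and $k(i)$ is uniform and independent of it.

*A lower bound on actions.* Let $\gamma_\ell=\min\{1,(\ell-n)^+/(nK)\}$. Set $b_{it}=\gamma_\ell\,\eta\,m$ if agent $i$'s label is regular, $t_{<\ell}=D_{<\ell}$, and $m=t_\ell-\sigma$ satisfies $1\le m\le J_{k(i)}$. Otherwise set $b_{it}=0$. Agent $i$ knows $b_{it}$ at date $t$. We claim that

$$\mathbb E\Big[(1-\lambda)Z+\beta\sum_{j\ne i}b_{jt}\,\Big|\,\mathcal H_{it}\Big]\ge b_{it}-2\lambda\eta.\tag{9}$$

This is clear where $b_{it}=0$. An atom of $\mathcal H_{it}$ on which $b_{it}>0$ is given by a regular label together with the event $J_{k(i)}\ge m$, that is, $X_{k(i)}\ge\eta m$.

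On this atom, consider an agent $j$ of rank $k'<k(i)$. Her level $\ell'$ satisfies $\ell-n<\ell'<\ell$. Since $t_{<\ell}=D_{<\ell}$, the strings $t$ and $D$ agree in their first $\ell'$ digits, so her value of $m$ is $J_{k'}$. If $\ell'\ge n$, her label is regular, because the first $\ell'$ digits of $D$ lie in $[K,B-1-K]$. If $\ell'<n$, then $\gamma_{\ell'}=0$. In either case, using $\gamma_\ell-\gamma_{\ell'}\le1/K$,

$$b_{jt}=\gamma_{\ell'}\,\eta\,J_{k'}\ge\gamma_\ell X_{k'}-2\eta.$$

Agents of later rank have $b_{jt}\ge0$. As $Z\ge0$ and $\gamma_\ell\le1$, the left side of (9) is at least

$$\gamma_\ell\,\frac{\sum_k\mathbb E\big[(1-\lambda)Z+\beta\sum_{k'<k}X_{k'}\,;\,X_k\ge\eta m\big]}{\sum_k\mathbb P(X_k\ge\eta m)}-2\lambda\eta.$$

By (8), the fraction is at least $\eta m$. This proves (9).

By (9), the profile $b'_i=b_{it}-2\lambda\eta/(1-\lambda)$ satisfies $b'\le T(b')$. Lemma 1 gives $a_{it}[Z]\ge b_{it}-2\lambda\eta/(1-\lambda)$.

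*The peak.* Suppose that all levels lie in $[n+nK,L-n+1]$ and all digits of $D$ lie in $[K,B-1-K]$. At the date $t=D$, every agent then has $b_{it}=\eta J_{k(i)}\ge X_{k(i)}-\eta$. Choose $\eta$ so that $\eta+2\lambda\eta/(1-\lambda)\le\varepsilon$. Then choose $L$, and finally $B$, so large that this event has probability at least $1-\varepsilon$. □

It remains to find peaks that satisfy (8) with $Z=\theta$. We may assume that $\theta$ is not almost surely zero. Write $\theta=f(U)$, where $U$ is uniform on $(0,1)$ and $f$ is nonincreasing.

**Step one.** Let $\xi$ be a maximizer in (2) for $r=p$, rescaled so that $\xi_1=1$, and let $S_k=\sum_{k'<k}\xi_{k'}$. For $x,y>0$, define

$$g_x(y)=\sum_k(\beta S_ky-x)\,\mathbf 1\{\xi_ky\ge x\}.$$

Then $-nx\le g_x(y)\le ny$, and $g_x(y)=0$ for $y<x$. Let $\omega$ be the measure on $(0,\infty)$ with $\omega([y,\infty))=y^{-p}$. Since $\int_h^\infty y\,d\omega=\frac pqh^{-q}$ and $\lambda\kappa(p)=1$,

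$$\int g_x\,d\omega=x^{-q}\Big(\frac pq\,\beta\sum_kS_k\xi_k^q-\sum_k\xi_k^p\Big)=0.$$

Let $\omega_h$ be the image of $\omega$ under $y\mapsto\min(y,h)$. If $h<x$, then $\int g_x\,d\omega_h=0$. If $h\ge x$, then

$$\int g_x\,d\omega_h=g_x(h)h^{-p}-\int_h^\infty g_x\,d\omega\ge-C_1h^{-q},\qquad C_1=n\Big(1+\frac pq\Big).\tag{10}$$

**Step two.** Let $\alpha=(1-\lambda)/(pC_1)$, and for $u\in(0,1]$ define

$$R(u)=\alpha\,u^{-1/p}\int_0^uf(v)v^{-q/p}dv=\alpha\int_0^1f(uw)w^{-q/p}dw.$$

The function $R$ is positive, bounded, continuous and nonincreasing. Its least value is $x_0=R(1)=\alpha p\|\theta\|_{p,1}$. The function $\Gamma(u)=uR(u)^p$ is absolutely continuous, with $\Gamma(0)=0$ and $\Gamma'(u)=p\alpha f(u)R(u)^q$ almost everywhere.

For $y\ge x_0$, the set $\{R\ge y\}$ is either empty or an interval $(0,u]$ with $R(u)=y$. In the latter case $u=y^{-p}\Gamma(u)$. So in both cases

$$\mathbb P(R(U)\ge y)=\int_0^1\omega_{R(v)}([y,\infty))\,\Gamma'(v)\,dv.$$

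On $[x_0,\infty)$, the law of $R(U)$ is thus a mixture of the measures $\omega_{R(v)}$. By (10), for every $x\ge x_0$,

$$\mathbb Eg_x(R(U))\ge-C_1\int_{\{R\ge x\}}R(v)^{-q}\,\Gamma'(v)\,dv=-(1-\lambda)\,\mathbb E[\theta\,;R(U)\ge x].\tag{11}$$

**Step three.** Let $X_k=\xi_kR(U)$ if this is at least $x_0$, and let $X_k=\lambda x_0/n$ otherwise. Note that $X_1=R(U)\ge x_0$. We check (8) on three ranges.

- For $x\ge x_0$, the event $X_k\ge x$ is the event $\xi_kR(U)\ge x$, and on it $X_{k'}=\xi_{k'}R(U)$ for all $k'<k$. Keeping the term in $\theta$ only for $k=1$, we obtain (8) from (11).
- For $\lambda x_0/n<x<x_0$, the events in (8) are the same as at $x_0$, and the integrands are larger.
- For $x\le\lambda x_0/n$, all the events are certain, and the sum is at least $\beta(n-1)\mathbb EX_1-nx\ge0$.

Let $c=\lambda(1-\lambda)/(2nC_1)$, so that $\min_kX_k\ge\lambda x_0/n=2c\|\theta\|_{p,1}$. Apply Lemma 3, reducing $\varepsilon$ if necessary so that $\varepsilon\le c\|\theta\|_{p,1}$. Deliver the information in that lemma by private signals, with its first date placed at $t=2$. These signals are exogenous and take finitely many values. While the network is silent they are all that the agents observe, and the theorem follows. □

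### Proof of Corollary 1

Here $\|\theta\|_{p,1}=\rho^{1/p}$, so the upper bound follows from Proposition 2(c). If $c\rho^{1/p}\ge\delta$, the lower bound follows from Theorem 2, with a network that is complete after $\bar t$. Otherwise, let $\rho'=(\delta/c)^p\in(\rho,1]$. Begin with a public signal that moves the posterior to $\rho'$ with probability $\rho/\rho'$ and to zero otherwise. On the first outcome, apply Theorem 2. □

### Proof of Theorem 3

Call a distribution of $\theta$ *heavy* if it has a finite mean and $\int_0^\infty\mathbb P(\theta>s)^{1/p}ds=\infty$. Replacing $\theta$ by $-\theta$ if necessary, we may assume that $\mu$ is heavy.

**Step one.** We show that there is a constant $c_2>0$ with the following property. For every heavy prior and every $H>0$, there is a finite block of silent dates, with finitely many exogenous signal values, such that:

(i) with probability at least $1/2$, $\min_ia_{it}\ge H$ at some date of the block;

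(ii) with probability at least $c_2$, $\max_{i,j}|a_{it}-a_{jt}|\ge H$ at some date of the block;

(iii) the posterior given all the signals of the block is heavy.

Let $M$ be large, let $I=\{0<\theta\le M\}$, and let $f$ be the nonincreasing quantile function of $\theta$ given $I$. Choose $U$ uniform on $(0,1)$ and independent of $I$, such that $\theta=f(U)$ on $I$ and $U$ is independent of $\theta$ given $I^c$. Put $Z=\mathbb P(I)f(U)$ and $z_0=\mathbb E[\theta;I^c]$. Then $\mathbb E[\theta|U]=Z+z_0$. Both $\mathbb EZ$ and $|z_0|$ are at most $\mathbb E|\theta|$, while

$$\nu:=\|Z\|_{p,1}=\mathbb P(I)^{q/p}\int_0^M\mathbb P(s<\theta\le M)^{1/p}ds\longrightarrow\infty\quad\text{as }M\to\infty.$$

Use the signals that the proof of Theorem 2 constructs for $Z$ with $\varepsilon=1/2$. They are functions of $U$ and independent noise, so $a_{it}=a_{it}[Z]+z_0$. This gives (i) for large $M$. Given $U$ and the noise, the posterior coincides with the prior on subsets of $(M,\infty)$. Each realization of the signals that has positive probability also leaves a finite mean. This gives (iii).

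For (ii), write $\hat a_{it}=a_{it}[Z]\ge0$, and let $V$ be the largest gap between two agents' actions at any date of the block. Let $\tau$ be the first date with $\hat a_{1t}\ge c\nu$, or the last date if there is none. Then $\mathbb E\hat a_{1\tau}\ge c\nu/2$. Multiply agent 1's fixed-point equation by $\mathbf 1\{\tau=t\}$, take expectations, and sum over $t$. Once $M$ is so large that $\mathbb EZ\le c\nu/4$, we get

$$\lambda\,\mathbb EV\ge\beta\sum_{j\ne1}\mathbb E[\hat a_{j\tau}-\hat a_{1\tau}]=(1-\lambda)(\mathbb E\hat a_{1\tau}-\mathbb EZ)\ge\frac{(1-\lambda)c\nu}4.$$

Thus $\mathbb E[V/\nu]\ge2c_1$, where $c_1=(1-\lambda)c/(8\lambda)$.

On the other hand, $V\le\max_{i,t}\hat a_{it}$, so Proposition 2(c) gives $\mathbb P(V/\nu\ge h)\le(C/h)^p$. For $r=(1+p)/2$, the norm $\|V/\nu\|_r$ is therefore at most a constant $C_2$. By Hölder's inequality,

$$2c_1\le c_1+C_2\,\mathbb P(V>c_1\nu)^{1-1/r}.$$

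This gives (ii) for large $M$, with $c_2=(c_1/C_2)^{r/(r-1)}$.

**Step two.** We build the signals in stages $m=1,2,\dots$. At the start of each stage, all past signals are public. There are finitely many signal histories of positive probability, and each has a heavy posterior.

For each such history, take the block from step one with $H=m$. Pad these finitely many blocks to a common length, wait for a run of silent dates that is long enough, and play the block for the realized history. No informative signals are sent while waiting. Actions outside the blocks are functions of public information, so observing them reveals nothing.

At the end of the block, announce all its signals. Announce also a coin that is independent of the past given $\theta$ and shows heads with probability $\frac12+\frac{\theta}{4(1+|\theta|)}$. The coin multiplies the posterior by a density between $1/3$ and $3$. Together with (iii), this shows that the new posteriors are heavy, so the construction can continue.

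The limiting frequency of heads identifies $\theta$. Hence $\mathbb E[\theta|\mathcal H_{it}]\to\theta$ almost surely and $a_{i\infty}[\theta]=\theta$, and (7) completes the proof of (a).

Lévy's extension of the Borel–Cantelli lemma (Durrett (2010, Theorem 5.3.2)) states that adapted events occur infinitely often, almost surely, on the set where their successive conditional probabilities have an infinite sum. The events in (i) and (ii) at stage $m$ are public at the end of that stage. Given the earlier stages, they have probability at least $1/2$ and $c_2$, respectively. Each therefore occurs for infinitely many $m$, which proves (b) and (c). □

### Proof of Proposition 3

Let $\mathcal G_t$ be generated by all actions before date $t$, so that $\mathcal G_t\subseteq\mathcal H_{it}$ for every $i$. Put $\bar\theta_t=\mathbb E[\theta|\mathcal G_t]$ for $t\le\infty$. Fix a date $s$ and $h>0$, and let $\Lambda=\bar\theta_s+h$. Let $\tau$ be the first date $t\ge s$ with $\max_ia_{it}>\Lambda$.

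For $t\ge s$, the event $B_{it}=\{\tau\ge t,\ a_{it}>\Lambda\}$ belongs to both $\mathcal H_{it}$ and $\mathcal G_\infty$. By (1),

$$\mathbb E[a_{it}-\Lambda;B_{it}]=(1-\lambda)\,\mathbb E[\bar\theta_\infty-\Lambda;B_{it}]+\beta\sum_{j\ne i}\mathbb E[a_{jt}-\Lambda;B_{it}].$$

Each expectation in the last sum is at most $\mathbb E[(a_{jt}-\Lambda)^+;\tau\ge t]=\mathbb E[a_{jt}-\Lambda;B_{jt}]$. Summing over $i$ gives

$$0\le\sum_i\mathbb E[a_{it}-\Lambda;B_{it}]\le\sum_i\mathbb E[\bar\theta_\infty-\bar\theta_s-h;B_{it}].$$

The sum $\sum_{i,t}\mathbf 1_{B_{it}}$ lies between $1$ and $n$ when $\tau<\infty$, and is zero otherwise. Summing over $t$, we obtain

$$h\,\mathbb P(\tau<\infty)\le n\,\mathbb E|\bar\theta_\infty-\bar\theta_s|.$$

As $s\to\infty$, $\bar\theta_s\to\bar\theta_\infty$ almost surely and in $L^1$. Since $h$ is arbitrary, $\limsup_ta_{it}\le\bar\theta_\infty$ almost surely. The same argument for $-\theta$ and $-a_{it}$ gives $\liminf_ta_{it}\ge\bar\theta_\infty$. □
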